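\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\NMC}{N_{\mathrm{MC}}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
\LARGE\textbf{STAR DISCREPANCY BOUNDS FOR HALTON SEQUENCES IN HIGH DIMENSION AND THE SWITCHING TIME OF DOUBLE INFINITE MATRICES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
ABSTRACT. In 2014 L\"obbe, following Aistleitner, constructed a double infinite matrix whose $N\times d$ projections all have star discrepancy $O(\sqrt{d/N})$. Its $i$-th column switches from a lacunary sequence to a Halton sequence after about $2^{12\cdot2^i}$ entries. We ask how early one can switch, and to this end study Halton sequences of growing dimension, with arbitrary starting point. For the first $d$ prime bases and $e^{-\sqrt d}\le\eps\le1/200$, the number of points needed for star discrepancy $\eps$ is $d^{\Theta(\log(1/\eps))}$. The discrepancy stays below a fixed $\eps\in(1/e,1)$ from order $(d\log d)^2$ points on, and not earlier. No Halton sequence, whatever its bases and leaps, stays below $\sqrt{d/N}$ before $N$ is exponential in $d$, and with suitable leaps $e^{O(d)}$ points suffice. Consequently, if leaps are allowed, the earliest possible switching time is $e^{\Theta(i)}$. Without leaps it lies between $e^{\Omega(i)}$ and $e^{O(i\log i)}$.
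\end{abstract}

\section{Introduction}

\subsection*{Discrepancy}

For $y\in[0,1]^d$ write $[0,y)=\prod_i[0,y_i)$, and let $\lambda$ be Lebesgue measure. The star discrepancy of $x_1,\dots,x_N\in[0,1)^d$ is
\[
D_N^*=\sup_{y\in[0,1]^d}\Big|\frac1N\sum_{n=1}^N\one_{[0,y)}(x_n)-\lambda([0,y))\Big|.
\]
It governs the error of quasi-Monte Carlo integration and is always at least $1/(2N)$, see \cite{N92}. We write $\langle t\rangle$ for the fractional part, $\|t\|$ for the distance to the nearest integer, and $[d]=\{1,\dots,d\}$. The letters $c,C$ denote positive absolute constants which may change from line to line. The sequence $p_1<p_2<\cdots$ consists either of all primes or of all odd primes. Our results hold for both choices.

\subsection*{Halton sequences}

Let $b\ge2$. Expand $x\in[0,1)$ as $\sum_{j\ge0}a_jb^{-j-1}$, with infinitely many digits different from $b-1$. The von Neumann--Kakutani map $T_b$ adds $1$ to $a_0$ and carries to the right. Take pairwise coprime \emph{bases} $b_1,\dots,b_d\ge2$, positive integer \emph{leaps} $q_i$ coprime to $b_i$, and a starting point $x_1\in[0,1)^d$. We call
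\[
x_{n+1,i}=T_{b_i}^{q_i}(x_{n,i})\qquad(n\ge1,\ i\in[d])
\]
a \emph{Halton sequence}. It is \emph{without leaps} if all $q_i=1$. The classical sequence \cite{H60} has no leaps and starts at $0$. A random start gives the randomized Halton sequence of Wang and Hickernell \cite{WH00}. Leaps were proposed by Kocis and Whiten \cite{KW97} and have recently been optimized numerically by Wei\ss{} \cite{W24}.

For fixed $d$ and without leaps one has $D_N^*=O((\log N)^d/N)$, and Levin \cite{Le15} proved that this order is exact. Much less is known when $d$ grows. The estimates of Halton \cite{H60} and Atanassov \cite{A04} are trivial unless $N$ is at least exponential in $d$. Morokoff and Caflisch \cite{MC94} documented poor projections for neighbouring prime bases, and found numerically that the advantage over random points appears late. Dimension-free bounds are known for the weighted star discrepancy with decaying weights \cite{HPT18}.

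\subsection*{Inverse of the star discrepancy}

Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{HNWW01} showed that independent random points reach $D_N^*\le C\sqrt{d/N}$. Thus $O(d\eps^{-2})$ points suffice for discrepancy $\eps$. For lower bounds see Hinrichs \cite{H04} and Dick \cite{D26}. As for explicit sets, Dick and Pillichshammer \cite{DP26} recently proved that Korobov's $p$-sets need at most $(ed)^{O(1+\log(1/\eps))}$ points. We shall see that the Halton sequence obeys a bound of the same form, and that for this sequence the form is best possible.

\subsection*{Lacunary sequences and double infinite matrices}

A matrix $(x_{n,i})_{n,i\ge1}$ of independent uniform entries cannot satisfy $D_N^*\le C\sqrt{d/N}$ in all $N\times d$ projections, because of the law of the iterated logarithm \cite{AW13}. Aistleitner \cite{A13} overcame this by ending each column with a Halton sequence. L\"obbe \cite{L14} then saved random digits by beginning column $i$ with an orbit of
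\[
x\mapsto\langle2^{\ell_i}x\rangle,\qquad\ell_i=\lceil\log_2i\rceil+1.
\]
A column consumes new digits at a constant rate until it switches to $T_{p_i}$. In \cite{L14} this happens at about row $2^{12\cdot2^i}$, since \cite[Lemma 3.1]{L14} establishes the Monte Carlo bound for randomized Halton sequences, along residue classes modulo small powers of $2$, only for $N\ge2^{12\cdot2^d}$. Our starting question is how far this threshold and the switching time can be lowered.

\subsection*{Main results}

For $N\ge2$ put
\[
\Lambda(N,d)=\frac{\log N}{\log(e+d/\log N)}.
\]

\begin{theorem}\label{T1}
Let $N,d\ge2$.
\begin{enumerate}
\item[(i)] Every $d$-dimensional Halton sequence satisfies $D_N^*\ge c\exp(-C\Lambda(N,d))$.
\item[(ii)] Every Halton sequence in bases $p_1,\dots,p_d$ satisfies $D_N^*\le C\exp(-c\log N/\log d)$.
\item[(iii)] In the setting of (ii), let $e^{-\sqrt d}\le\eps\le1/200$. Then $D_N^*>\eps$ for $N\le d^{c\log(1/\eps)}$, and $D_N^*\le\eps$ for $N\ge d^{C\log(1/\eps)}$.
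\end{enumerate}
\end{theorem}

So for each fixed accuracy the classical Halton sequence needs only polynomially many points, but the degree of the polynomial is unbounded.

For a $d$-dimensional Halton sequence let $\NMC$ be the least $N_0$ such that $D_N^*\le\sqrt{d/N}$ for all $N\ge N_0$.

\begin{theorem}\label{T2}
\begin{enumerate}
\item[(i)] There is an absolute $c_0>0$ such that every $d$-dimensional Halton sequence has $D_N^*\ge cN^{-1/4}$ for $N\le e^{c_0d}$. In particular $\NMC\ge e^{c_0d}$ for large $d$.
\item[(ii)] There are integers $1\le q_i<p_i$, $i\ge1$, such that for all $d\ge1$, $N\ge2$ and all starting points, the Halton sequence in bases $p_1,\dots,p_d$ with these leaps satisfies
\[
D_N^*\le C^dN^{-3/4}\qquad\text{and}\qquad D_N^*\le C\exp(-c\Lambda(N,d)).
\]
In particular $\NMC\le e^{Cd}$. Independent uniformly chosen leaps have this property with probability at least $1/2$.
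\item[(iii)] In bases $p_1,\dots,p_d$ one has $\NMC\le\exp((2+o(1))d\log d)$ as $d\to\infty$, uniformly in leaps and starting point. For suitable leaps, depending on $d$, equality holds for every starting point.
\end{enumerate}
\end{theorem}

By (ii), Theorem \ref{T1}(i) is sharp for all $N$ and $d$, up to the constants. The proofs of (ii) and (iii) use only the residues of $q_i$ modulo $p_i$. For given $d$, both extremes therefore occur among subsequences of the classical Halton sequence along arithmetic progressions.

Without leaps we can locate, up to a constant factor, the point at which equidistribution begins.

\begin{theorem}\label{T3}
For every $\eps>0$ there is $K$ such that, for all $d$, every Halton sequence without leaps in bases $p_1,\dots,p_d$ satisfies
\[
D_N^*\ge1-\eps\quad\text{if }K\le N\le p_d^2/K,\qquad\quad
D_N^*\le\frac1e+\eps\quad\text{if }N\ge Kp_d^2.
\]
\end{theorem}

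Here $p_d^2\sim(d\log d)^2$. The first inequality rests on the Maynard--Tao theorem on bounded gaps between primes, the second on a sieve.

Finally we return to the matrix. Given infinite sequences of bases and leaps, integers $1\le t_1\le t_2\le\cdots$ and a first row in $[0,1)^{\mathbb N}$, define
\begin{equation}\label{matrix}
x_{n+1,i}=\begin{cases}\langle2^{\ell_i}x_{n,i}\rangle,&n<2^{t_i},\\ T_{b_i}^{q_i}(x_{n,i}),&n\ge2^{t_i}.\end{cases}
\end{equation}
Let $D_N^d$ be the star discrepancy of the first $N$ rows, restricted to the first $d$ columns.

\begin{theorem}\label{T4}
\begin{enumerate}
\item[(i)] If $t_i\le c_0i$ for infinitely many $i$, then $\sup_{N,d}\sqrt{N/d}\,D_N^d=\infty$ for all bases, leaps and first rows.
\item[(ii)] There is an absolute integer $a$ with the following property. Let $b_i=p_i$ and let the $x_{1,i}$ be independent and uniform. Take either $t_i=ai$ and the leaps of Theorem \ref{T2}(ii), or $t_i=ai\ell_i$ and arbitrary leaps. Then for $0<\eps<1$, with probability at least $1-\eps$,
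\[
D_N^d\le C\sqrt{\frac{d+\log(1/\eps)}N}\qquad\text{for all }N,d\ge1.
\]
\end{enumerate}
\end{theorem}

For bases $p_1,\dots,p_d$ without leaps we do not decide where $\log\NMC$ lies between the orders $d$ and $d\log d$. By Lemma \ref{resonance}, order $d$ would imply $\|\sum_ih_i/p_i\|\ge e^{-Cd}$ for all nonzero $h\in\{-1,0,1\}^d$, which we cannot prove.

\section{Preliminaries}

The first lemma is essentially due to Even, Goldreich, Luby, Nisan and Veli\v{c}kovi\'c \cite{EGLNV}. Dick and Pillichshammer \cite[Theorem 10]{DP26} put it in terms of discrepancy. We need a sum over projections in place of their maximum, so we include the proof.

\begin{lemma}\label{transfer}
Let $D^*$ be the star discrepancy of finitely many points in $[0,1)^d$, and $D_S^*$ that of their projection to the coordinates in $S\subseteq[d]$. For every integer $k\ge1$,
\[
D^*\le2e^{-k/4}+E,\qquad\text{where }E=2^k\sum_{1\le|S|\le k}D_S^*.
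\]
\end{lemma}

\textit{Proof.} Let $\mu$ be the empirical measure, $B=[0,y)$, $s=\sum_i(1-y_i)$ and $A_S=\{x:x_i\ge y_i\text{ for all }i\in S\}$. Inclusion--exclusion gives $|\mu(A_S)-\lambda(A_S)|\le2^{|S|}D_S^*$. By Bonferroni's inequalities, $\one_B$ lies between the sums of $(-1)^{|S|}\one_{A_S}$ over $|S|\le k-1$ and over $|S|\le k$. Their Lebesgue integrals differ by at most $s^k/k!$. If $s\le k/4$, this is at most $(e/4)^k\le e^{-k/4}$, and so $|\mu(B)-\lambda(B)|\le e^{-k/4}+E$. If $s>k/4$, enlarge $B$ to a box with $s=k/4$. That box has volume at most $e^{-k/4}$, so $\mu(B)$ and $\lambda(B)$ both lie in $[0,2e^{-k/4}+E]$. \eop

\begin{lemma}[{Gnewuch \cite[Theorem 1.15]{G08}}]\label{brackets}
For $d\ge1$ and $0<\delta\le1$ there are at most $\frac12(2e)^d(\delta^{-1}+1)^d$ pairs $v\le w$ in $[0,1]^d$ with $\lambda([0,w)\setminus[0,v))\le\delta$ such that every $y\in[0,1]^d$ satisfies $v\le y\le w$, coordinatewise, for one of them.
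\end{lemma}

\begin{lemma}[{Maynard, a special case of \cite[Theorem 3.2]{M16}}]\label{maynard}
For every $m$ there is $H$ such that, for all sufficiently large $X$, some subinterval of $[X/4,X]$ of length $H$ contains at least $m$ primes.
\end{lemma}

We also use $(d/k)^k\le\binom dk\le\sum_{j\le k}\binom dj\le(ed/k)^k$ for $1\le k\le d$. Moreover, taking $x=2^{-\delta}$ in $\binom{J+k}kx^J(1-x)^k\le1$ shows that for every $\delta>0$
\begin{equation}\label{binomial}
\binom{J+k}k\le C_\delta^kN^\delta\qquad(k\ge1,\ N\ge2,\ J=\lceil\log_2N\rceil).
\end{equation}

\section{Halton sequences with leaps}

If $\Psi_j(x)=a_0+a_1b+\dots+a_{j-1}b^{j-1}$ encodes the first $j$ digits of $x$, then
\begin{equation}\label{odometer}
\Psi_j(T_bx)\equiv\Psi_j(x)+1\pmod{b^j}.
\end{equation}
An \emph{elementary box} of type $\bj=(j_i)$ is a box $\prod_i[u_ib_i^{-j_i},(u_i+1)b_i^{-j_i})\subseteq[0,1)^d$ with integers $u_i,j_i\ge0$. We write $|\bj|=\sum_ij_i$. By (\ref{odometer}) and the Chinese remainder theorem, a Halton sequence visits such a box exactly along one residue class modulo $\prod_ib_i^{j_i}$. Hence the number of visits among $N$ consecutive points differs from $N$ times the volume by at most $1$.

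We begin with lower bounds. Put $\chi(t)=\exp(2\pi\mathrm it)$.

\begin{lemma}\label{resonance}
Let $h\in\{-1,0,1\}^d$ have $r\ge1$ nonzero entries, and let $\theta=\sum_ih_iq_i/b_i$. Then for every starting point
\[
ND_N^*\ge e^{-2r}\Big|\sum_{n=1}^N\chi(n\theta)\Big|.
\]
\end{lemma}

\textit{Proof.} The function $f(x)=\prod_i\chi(h_i\lfloor b_ix_i\rfloor/b_i)$ has integral zero, and $f(x_n)=f(x_1)\chi((n-1)\theta)$ by (\ref{odometer}). A factor with $h_i\ne0$ has modulus $1$ and $b_i-1$ jumps of size at most $2\pi/b_i$. It is therefore a linear combination of indicators $\one_{[0,u/b_i)}$ whose coefficients have absolute sum at most $1+2\pi<e^2$. Multiplying out gives $|\sum_{n\le N}f(x_n)|\le e^{2r}ND_N^*$. \eop

The pigeonhole argument familiar from lattice rules and linear codes provides a small $\theta$.

\begin{corollary}\label{pigeon}
If $1\le k\le d$ and $\binom dk\ge3N$, then every $d$-dimensional Halton sequence has $D_N^*\ge\frac12e^{-4k}$.
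\end{corollary}

\textit{Proof.} Two of the sums $\sum_{i\in S}q_i/b_i$ with $|S|=k$ are within $1/(3N)$ of each other modulo $1$. Their difference is a number $\theta$ as in Lemma \ref{resonance}, with $r\le2k$. The points $\chi(n\theta)$, $n\le N$, lie on an arc of angle $2\pi/3$, so their sum has modulus at least $N/2$. \eop

For upper bounds let $b_i=p_i$ and fix the leaps. For a set $S$ of $k\ge1$ coordinates, let $\Delta_S(N)$ be the supremum of $MD_M^*$ for the projection to $S$, over all $M\le N$ and all starting points. For $z\in\prod_{i\in S}(\mathbb Z/p_i\mathbb Z)^\times$ put
\[
E_S(z,N)=\max\Big|\#\{0\le m<M:mz_i\in I_i\text{ for all }i\in S\}-M\prod_{i\in S}\frac{|I_i|}{p_i}\Big|,
\]
where the maximum is over $0\le M\le N$ and cyclic intervals $I_i\subseteq\mathbb Z/p_i\mathbb Z$. In the rest of this section $N\ge2$, $J=\lceil\log_2N\rceil$ and $\bj\in\mathbb N_0^S$. Cutting off the digit expansion according to total volume, as in the next lemma, is an idea of Atanassov \cite{A04}.

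\begin{lemma}\label{digits}
Let $z_{\bj}$ have the coordinates $q_i\prod_{l\in S\setminus\{i\}}p_l^{j_l}\bmod p_i$. Then
\[
\Delta_S(N)\le F_S(N):=\binom{J+k}k+\sum_{|\bj|<J}E_S(z_{\bj},N).
\]
In particular, for all leaps and every $\delta>0$,
\begin{equation}\label{worst}
\Delta_S(N)\le C_\delta^kN^\delta\prod_{i\in S}p_i.
\end{equation}
\end{lemma}

\textit{Proof.} Fix $M\le N$. Call $|\#\{n\le M:x_n\in A\}-M\lambda(A)|$ the error of a set $A$. By continuity from the left it suffices to treat $[0,y)$ with $y\in[0,1)^S$. Let $G_{\bj}$ be the set of $x$ such that, for each $i$, the first $j_i$ digits of $x_i$ and $y_i$ agree and the next digit of $x_i$ is the smaller one. These sets partition $[0,y)$. Also $G_{\bj}$ lies in the elementary box $Y_{\bj}$ of type $\bj$ which contains $y$.

The union of the $G_{\bj}$ with $|\bj|\ge J$ is covered by the $Y_{\bj}$ with $|\bj|=J$. Each of these has volume at most $1/N$ and contains at most one of the $M$ points. So the error of the union is at most $\#\{\bj:|\bj|=J\}$.

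Now let $|\bj|<J$ and $Q=\prod_ip_i^{j_i}$. The indices $n\le M$ with $x_n\in Y_{\bj}$ have the form $n_0+Qm$, $0\le m<M'$, where $|M'-M/Q|\le1$. By (\ref{odometer}), increasing $m$ by one adds $(z_{\bj})_i$ modulo $p_i$ to the digit of $x_{n,i}$ following the first $j_i$. Hence $G_{\bj}$ has error at most $E_S(z_{\bj},N)+1$. Since $\#\{\bj:|\bj|\le J\}=\binom{J+k}k$, the first assertion follows.

The sequence $(mz)_m$ runs through all of $\prod_i\mathbb Z/p_i\mathbb Z$ in each period, so $E_S(z,N)\le\prod_ip_i-1$. With (\ref{binomial}) this gives (\ref{worst}). \eop

On average over the leaps, the factor $\prod_ip_i$ disappears completely. The usual averaging argument for lattice rules \cite[Chapter 5]{N92} would leave a factor $\prod_i\log p_i$, which is superexponential. We avoid it by a smooth dyadic decomposition, in the spirit of Beck's treatment of Kronecker sequences \cite{B94}, with a second cut-off at total level $J$.

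\begin{lemma}\label{mean}
If $z$ is uniform on $\prod_{i\in S}(\mathbb Z/p_i\mathbb Z)^\times$, then
\[
\mathbb E\,E_S(z,N)\le C^k\binom{J+k}k(1+\log N).
\]
\end{lemma}

\textit{Proof.} First consider one prime $p$ and a cyclic interval $I$. For $-p/2<h\le p/2$ write $\hat f(h)=p^{-1}\sum_xf(x)\chi(-hx/p)$. Put
\[
L_j=\lceil p2^{-j}\rceil,\qquad U_jf(x)=\frac1{L_j}\sum_{t=0}^{L_j-1}f(x-t).
\]
The operator $U_j$ multiplies $\hat f(h)$ by a number $u_j(h)$, and for $h\ne0$
\begin{equation}\label{multiplier}
|u_j(h)|\le\frac{2^{j-1}}{|h|},\qquad|1-u_j(h)|\le\pi|h|2^{-j},\qquad|\hat\one_I(h)|\le\frac1{2|h|}.
\end{equation}
Let $f_0=U_0\one_I=|I|/p$ and $g_0=1$. For $j\ge1$ let
\[
f_j=(U_j-U_{j-1})\one_I,\qquad r_j=\one_I-U_{j-1}\one_I=\one_I-f_0-\dots-f_{j-1}.
\]
Both functions are bounded by $1$ in modulus. Both vanish outside two cyclic intervals of $L_{j-1}-1$ points, one at each end of $I$. Extend each of these to the left by $L_{j-1}-1$ points. This gives cyclic intervals $V,V'$ of at most $p2^{2-j}$ points, and $g_j=U_{j-1}(\one_V+\one_{V'})$ satisfies $|f_j|,|r_j|\le g_j$. From (\ref{multiplier}) we get, for all $j\ge0$ and all $h$,
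\[
|\hat f_j(h)|,\ |\hat g_j(h)|\le w_j(h):=8\min(2^{-j},2^jh^{-2}),\qquad\sum_{h\in\mathbb Z}w_j(h)\le40.
\]
Here $w_j(0)=8\cdot2^{-j}$. Note that $w_j$ depends on neither $I$ nor $p$.

Do this for each $i\in S$, and write $f_{\bj},g_{\bj}$ for the tensor products. We expand $\prod_i\one_{I_i}$ one factor at a time. If the levels chosen so far have sum $s<J$, write the next factor as $f_0+\dots+f_{J-s-1}+r_{J-s}$, and do not expand the term containing $r_{J-s}$ any further. That term is bounded in modulus by $g_{\bj}$, where $\bj$ consists of the levels chosen so far, then $J-s$, then zeros. Each $\bj$ with $|\bj|=J$ arises once, so
\begin{equation}\label{expansion}
\Big|\prod_i\one_{I_i}-\sum_{|\bj|<J}f_{\bj}\Big|\le\sum_{|\bj|=J}g_{\bj}.
\end{equation}
For $\psi\in\{f_{\bj},g_{\bj}\}$ and $M\le N$, Fourier inversion gives
\[
\Big|\sum_{m=0}^{M-1}\psi(mz)-M\hat\psi(0)\Big|\le W_{\bj}(z):=\sum_{h\ne0}\Big(\prod_iw_{j_i}(h_i)\Big)\min\Big(N,\frac1{2\|\sum_ih_iz_i/p_i\|}\Big),
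\]
where $-p_i/2<h_i\le p_i/2$. The mean $\hat f_{\bj}(0)$ equals $\prod_i|I_i|/p_i$ for $\bj=0$ and vanishes otherwise. For $|\bj|=J$ we have $M\hat g_{\bj}(0)\le8^k$. Thus (\ref{expansion}) yields
\[
E_S(z,N)\le\sum_{|\bj|\le J}\big(8^k+W_{\bj}(z)\big).
\]
Fix $h\ne0$ and let $R$ be the product of the $p_i$ with $h_i\ne0$. Modulo $1$, the sum $\sum_ih_iz_i/p_i$ is uniform on the $\varphi(R)$ reduced fractions with denominator $R$. The minimum in $W_{\bj}$ therefore has expectation at most
\[
\frac2{\varphi(R)}\sum_{1\le u\le R/2}\min\Big(N,\frac R{2u}\Big)\le\frac{2R}{\varphi(R)}\int_0^{1/2}\min\Big(N,\frac1{2t}\Big)dt\le2^k(1+\log N).
\]
Hence $\mathbb EW_{\bj}\le80^k(1+\log N)$, and the lemma follows. \eop

\begin{corollary}\label{good}
Let the $q_i\in\{1,\dots,p_i-1\}$ be independent and uniform. With probability at least $1/2$, for all $1\le k\le d$ and $N\ge2$,
\[
\sum_{S\subseteq[d],\,1\le|S|\le k}\Delta_S(N)\le(Cd/k)^{3k}N^{1/4}.
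\]
\end{corollary}

\textit{Proof.} Every $z_{\bj}$ is uniform. By Lemma \ref{mean} and (\ref{binomial}), $\mathbb EF_S(N)\le C_1^{|S|}N^{1/8}$ with an absolute $C_1\ge1$. Consequently
\[
Z=\sum_{m\ge1}\sum_{k\ge1}\sum_{d\ge k}\frac1{C_1^k(ed/k)^{3k}2^{m/4}}\sum_{S\subseteq[d],\,1\le|S|\le k}F_S(2^m)
\]
has expectation at most $\sum_m2^{-m/8}\sum_ke^{-2k}\sum_{d\ge k}(k/d)^{2k}$. This is finite, since the innermost sum is at most $2$. With probability at least $1/2$ we have $Z\le2\mathbb EZ$. On that event use $\Delta_S(N)\le\Delta_S(2^m)\le F_S(2^m)$ with $N\le2^m<2N$. \eop

\section{Proof of Theorems \ref{T1} and \ref{T2}}

Write $L=\log N$, $\rho=d/L$ and $\Lambda=L/\log(e+\rho)\le L$.

\medskip
\textit{Theorems \ref{T1}(i) and \ref{T2}(i).} If $\rho<e^5$, then $L\le6\Lambda$, and $D_N^*\ge1/(2N)$ gives Theorem \ref{T1}(i). If $\rho\ge e^5$, put $k=\lceil6L/\log\rho\rceil\le3L$. Then $d/k\ge\rho/3\ge\sqrt\rho$, so $\binom dk\ge N^3\ge3N$. By Corollary \ref{pigeon},
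\[
D_N^*\ge\tfrac12e^{-4}\exp(-24L/\log\rho).
\]
As $\log(e+\rho)\le2\log\rho$, Theorem \ref{T1}(i) follows. So does the inequality in Theorem \ref{T2}(i), with $c_0=e^{-96}$, the case $N=1$ being trivial. For $N=\lfloor e^{c_0d}\rfloor$ and large $d$ we have $cN^{-1/4}>\sqrt{d/N}$, which bounds $\NMC$ from below.

\medskip
\textit{Theorem \ref{T1}(ii).} There are at most $d^k$ nonempty subsets of $[d]$ with at most $k$ elements, and $p_d\le Cd\log d$. Lemma \ref{transfer} and (\ref{worst}) with $\delta=1/2$ give
\[
D_N^*\le2e^{-k/4}+(Cdp_d)^kN^{-1/2}\le2e^{-k/4}+d^{C_2k}N^{-1/2}.
\]
This is trivially true for $k=0$ as well. Take $k=\lfloor L/(4C_2\log d)\rfloor$.

\medskip
\textit{Theorem \ref{T1}(iii).} The second assertion follows from (ii). For the first, let $k$ be the largest integer with $\frac12e^{-4k}>\eps$. Then $1\le k\le\sqrt d/4$ and $\log(1/\eps)\le9k$. Since $\binom dk\ge3d^{k/2}$, Corollary \ref{pigeon} applies to all $N\le d^{k/2}$.

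\medskip
\textit{Theorem \ref{T2}(ii).} Take leaps as in Corollary \ref{good}. The choice $k=d$ gives
\begin{equation}\label{best}
\Delta_{[d]}(N)\le C^dN^{1/4},
\end{equation}
which proves the first bound and $\NMC\le e^{Cd}$. By Lemma \ref{transfer} we also have
\[
D_N^*\le2e^{-k/4}+(C_3d/k)^{3k}N^{-3/4}\qquad(1\le k\le d)
\]
with $C_3\ge1$. Let $\gamma\in(0,1)$ be a small absolute constant and $k=\lfloor\gamma\Lambda\rfloor$. If $k=0$, the second bound is trivial. If $k>d$, then $d<\gamma L$, and (\ref{best}) gives $D_N^*\le N^{-1/2}$. Otherwise $k\ge\gamma\Lambda/2$ and $d/\Lambda\le(e+\rho)^2$, so
\[
3k\log(C_3d/k)\le3\gamma\Lambda\big(\log(2C_3/\gamma)+2\log(e+\rho)\big)\le3\gamma\big(\log(2C_3/\gamma)+2\big)L\le L/4.
\]
Thus $D_N^*\le2e^{-k/4}+N^{-1/2}\le Ce^{-c\Lambda}$.

\medskip
\textit{Theorem \ref{T2}(iii).} Let $R=p_1\cdots p_d$, so that $\log R\sim d\log d$. By (\ref{worst}), $D_N^*\le N^{-1/2}$ as soon as $N^{1/2-\delta}\ge C_\delta^dR$. Since $\delta$ is arbitrary, the upper bound follows.

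Conversely, choose $q_i$ with $q_iR/p_i\equiv1\pmod{p_i}$. Then $\sum_iq_i/p_i\equiv1/R\pmod1$. For $N\equiv\lfloor R/2\rfloor\pmod R$, Lemma \ref{resonance} gives
\[
ND_N^*\ge e^{-2d}\frac{|\sin(\pi N/R)|}{\sin(\pi/R)}\ge\frac{e^{-2d}R}4.
\]
This exceeds $\sqrt{dN}$ whenever $N<e^{-4d}R^2/(16d)$. Therefore $\NMC\ge e^{-4d}R^2/(16d)-R=R^{2-o(1)}$. \eop

\section{Proof of Theorem \ref{T3}}

\subsection*{The lower bound}

Choose $\gamma\le\min(\eps,1)/15$ with $1/\gamma\in\mathbb N$, and $m$ with $(1-\gamma)^m\le\gamma$. Let $H$ be given by Lemma \ref{maynard} for $m/\gamma$ primes, and let $K$ be large in terms of these quantities. Suppose $K\le N\le p_d^2/K$ and put $X=\min(N,p_d)$. Then $X\ge K$ and $N/X^2\le1/K$.

There are $m/\gamma$ bases $p_i\in[X/4,X]$ within distance $H$ of each other. Among them we find a set $S$ of $m$ indices whose phases $\theta_i=\lfloor p_ix_{1,i}\rfloor/p_i$ lie in one interval of length $\gamma$. By (\ref{odometer}), $\|x_{n,i}-\theta_i-(n-1)/p_i\|\le1/p_i$. Hence for $i,j\in S$ and $n\le N$,
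\[
\|x_{n,i}-x_{n,j}\|\le\gamma+\frac{16HN}{X^2}+\frac8X\le2\gamma.
\]
The anchored box $B=\{x:x_i<1-\gamma\text{ for all }i\in S\}$ has volume at most $\gamma$. Fix $j\in S$. If $x_n\notin B$, then $\|x_{n,j}\|\le3\gamma$. This arc meets at most $6\gamma p_j+2\le7\gamma p_j$ of the intervals $[u/p_j,(u+1)/p_j)$. Since $p_j\le N$, each of them is visited at most $2N/p_j$ times. So $B$ contains at least $(1-14\gamma)N$ of the points, and $D_N^*\ge1-15\gamma$.

\subsection*{The upper bound}

Put $P=p_d$. It suffices to show $D_N^*\le1/e+o(1)$ along any sequence of instances with $N/P^2\to\infty$. For bounded $d$ this follows from (\ref{worst}), so assume $P\to\infty$. Let $\mu$ be the empirical measure. For $B=[0,y)$ put $\eta_i=1-y_i$ and $A_i=\{x:x_i\ge y_i\}$.

For $p_i\le\sqrt P$ let $j_i$ be minimal with $p_i^{j_i}\ge P$. For $p_i>\sqrt P$ let $j_i=1$. Round $\eta_i$ down and up to multiples $\eta_i^-,\eta_i^+$ of $p_i^{-j_i}$. By Mertens' theorem,
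\begin{equation}\label{mertens}
\max_i(\eta_i^+-\eta_i^-)\le P^{-1/2},\qquad\sum_i(\eta_i^+-\eta_i^-)\le\log2+o(1).
\end{equation}
If $\eta$ is a multiple of $p_i^{-j}$, then $\{x:x_i\ge1-\eta\}$ is a disjoint union of at most $jp_i$ elementary boxes, and of $p_i\eta$ boxes if $j=1$. Chebyshev's bound gives $\sum_{p_i\le\sqrt P}j_ip_i=O(P)$. Approximating $A_i$ from both sides with $\max(j_i,2)$ digits, we obtain, uniformly in $B$,
\begin{equation}\label{first}
\sum_i|\mu(A_i)-\eta_i|=O(P^2/N+P^{-1/2})=o(1).
\end{equation}
With $s=\sum_i\eta_i$, the union bound now gives
\[
\lambda(B)-\mu(B)\le e^{-s}-\max(0,1-s)+o(1)\le1/e+o(1).
\]

It remains to bound $\mu(B)-\lambda(B)$. Enlarging a box of volume less than $\delta$ to volume $\delta$ decreases this difference by at most $\delta$. So we may assume $\lambda(B)\ge\delta$ for a fixed $\delta>0$, on which the error terms may depend. Put $\sigma_i=\eta_i/(1-\eta_i)$ and $\sigma=\sum_i\sigma_i$. Since $\lambda(B)=\prod_i(1+\sigma_i)^{-1}$, we have $\sigma\le1/\delta$ and $\lambda(B)\ge e^{-\sigma}$.

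In particular $\sum_i\eta_i^+=O(1)$. The sets $A_i^+=\{x:x_i\ge1-\eta_i^+\}\supseteq A_i$ therefore consist of $O(P)$ elementary boxes in total, and
\begin{equation}\label{second}
\sum_{i\ne j}|\mu(A_i^+\cap A_j^+)-\eta_i^+\eta_j^+|=O(P^2/N)=o(1).
\end{equation}
We use a quadratic majorant as in Selberg's sieve \cite{HR74}. Let
\[
\Phi=1-\sum_i\alpha_i\one_{A_i},\qquad\alpha_i=\frac{1+\sigma_i}{1+\sigma}\le1.
\]
Then $\one_B\le\Phi^2$. Under $\lambda$ the function $\Phi$ has mean $1/(1+\sigma)$ and variance $\sigma/(1+\sigma)^2$, so $\int\Phi^2d\lambda=1/(1+\sigma)$. Expand $\Phi^2$, and apply (\ref{first}) to the linear terms and (\ref{second}) to the mixed terms, whose coefficients are nonnegative. This gives
\[
\mu(B)\le\frac1{1+\sigma}+\Big(\sum_i\alpha_i\eta_i^+\Big)^2-\Big(\sum_i\alpha_i\eta_i\Big)^2+o(1).
\]
Put $\beta=\sum_i(\eta_i^+-\eta_i)$. We have $\sum_i\alpha_i\eta_i=\sigma/(1+\sigma)$, and $\sum_i\alpha_i\eta_i^+=(\sigma+\beta)/(1+\sigma)+o(1)$ by (\ref{mertens}). Hence
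\begin{equation}\label{sieve}
\mu(B)\le\frac1{1+\sigma}+\frac{2\sigma\beta+\beta^2}{(1+\sigma)^2}+o(1).
\end{equation}

We need two elementary bounds for $g(t)=1/(1+t)-e^{-t}$, $t\ge0$:
\[
g(t)\le\frac29,\qquad g(t)\le\frac t{e(1+t)}.
\]
At the maximum of $g$ we have $e^t=(1+t)^2$ with $t>0$. This forces $t>2$, and then $g(t)=t/(1+t)^2<2/9$. The second bound holds because $(1+t)g(t)$ vanishes at $0$ and has derivative $te^{-t}\le1/e$.

If $\beta\le1/4$, the middle term in (\ref{sieve}) is at most $1/7$, since $(1+\sigma)^2-7(\sigma/2+1/16)=(\sigma-3/4)^2$. Thus $\mu(B)-\lambda(B)\le2/9+1/7+o(1)$, and $2/9+1/7<1/e$.

If $\beta>1/4$, let $B'\supseteq B$ be the box defined by the $\eta_i^-$, with parameter $\sigma'$. Its parameter $\beta$ is zero, so (\ref{sieve}) gives $\mu(B)\le\mu(B')\le1/(1+\sigma')+o(1)$. By (\ref{mertens}),
\[
\frac{\lambda(B)}{\lambda(B')}\ge\exp\Big(-\sum_i(1+\sigma_i)(\eta_i-\eta_i^-)\Big)\ge\frac{e^{1/4}}2-o(1),
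\]
and $e^{1/4}/2>1-1/e$. Using $\lambda(B')\ge e^{-\sigma'}$ and $e^{-\sigma'}\le1/(1+\sigma')$, we conclude
\[
\mu(B)-\lambda(B)\le g(\sigma')+\frac{e^{-\sigma'}}e+o(1)\le\frac{\sigma'+1}{e(1+\sigma')}+o(1)=\frac1e+o(1).
\]
This proves the theorem. \eop

\section{Proof of Theorem \ref{T4}}

\textit{Part (i).} Let $t_d\le c_0d$ and $M=2^{\lfloor c_0d\rfloor}$. In the first $d$ columns, rows $M+1,\dots,2M$ are the beginning of a Halton sequence. By Theorem \ref{T2}(i), their count in some anchored box deviates from $M$ times its volume by at least $cM^{3/4}$. Hence $ND_N^d\ge cM^{3/4}/2$ for $N=M$ or $N=2M$. Since $M^{1/4}/\sqrt d\to\infty$, the assertion follows.

\medskip
\textit{Part (ii).} We follow the scheme of \cite{A13,L14}, which combines the dyadic chaining of \cite{A11} with independence along residue classes. By (\ref{best}) in the first case, and by (\ref{worst}) with $\delta=1/4$ in the second, we can choose $a$ so that
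\begin{equation}\label{switch}
\Delta_{[s]}(M)\le\sqrt M\qquad\text{for }s\ge1,\ M\ge2^{t_s}.
\end{equation}
For $m\ge0$ and $M=2^m$ consider the points
\[
\xi_n=\big((n-M)/M,\,x_{n,1},\dots,x_{n,d}\big)\in[0,1)^{d+1},\qquad M\le n<2M.
\]
Let $Y_{m,d}$ be $M$ times their star discrepancy. The extra coordinate accounts for all initial parts of the block, so
\begin{equation}\label{blocks}
ND_N^d\le\sum_{2^m\le N}Y_{m,d}.
\end{equation}

Let $s$ be the number of $i\le d$ with $t_i\le m$. On this block the first $s$ columns form a Halton sequence, while $x_{n,i}=\langle2^{\ell_i(n-1)}x_{1,i}\rangle$ for $s<i\le d$. Condition on the first $s$ columns and put $\nu(A)=\sum_n\mathbb P(\xi_n\in A)$. By (\ref{switch}), every anchored box $B$ satisfies
\begin{equation}\label{nu}
|\nu(B)-M\lambda(B)|\le\sqrt M+1\le2\sqrt M.
\end{equation}
In particular $Y_{m,d}\le2\sqrt M$ surely if $m\ge t_d$. For the other blocks we claim
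\begin{equation}\label{tail}
\mathbb P\big(Y_{m,d}>C\sqrt{Mv}\big)\le e^{-v}\qquad(v\ge d).
\end{equation}

Since $Y_{m,d}\le M$, we may assume $M\ge16v$. Put $H=\lfloor\log_2\sqrt{M/v}\rfloor\ge2$. For $2\le h\le H$ take the pairs of Lemma \ref{brackets} in dimension $d+1$ with $\delta=2^{-h}$. In the coordinate of each column $i>s$, round them outwards to multiples of $2^{-\ell_ih}$. The volume difference of each pair becomes at most $2^{-h}+2\sum_i(2i)^{-h}\le5\cdot2^{-h}$. The set $\Gamma_h$ of all resulting corners has at most $e^{C_4dh}$ elements.

For $y\in\Gamma_h$ with $h\ge3$, fix a pair of level $h-1$ enclosing $y$. Let $y'$ be its lower corner, and put $K_h(y)=[0,y)\setminus[0,y')$. For $y\in\Gamma_2$ put $K_2(y)=[0,y)$. Every box $[0,y)$ with $y\in\Gamma_H$ is a disjoint union of such sets, one from each level. By (\ref{nu}) and the choice of $H$,
\[
\nu(K_h(y))\le10M2^{-h}+4\sqrt M\le V_h:=14M2^{-h}.
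\]
Whether $\xi_n\in K_h(y)$ depends only on the binary digits of $x_{1,i}$ in positions $\ell_i(n-1)+1,\dots,\ell_i(n-1+h)$, for $i>s$. These events are therefore independent when $n$ runs through a residue class modulo $h$. Let $Z=\sum_n\one_{K_h(y)}(\xi_n)-\nu(K_h(y))$. H\"older's inequality over the $h$ classes, together with $e^t\le1+t+t^2$ for $|t|\le1$, gives
\[
\mathbb Ee^{\theta Z}\le\exp(h\theta^2V_h)\qquad(|\theta|\le1/h).
\]
Taking $|\theta|=\min(1/h,\sqrt{u/(hV_h)})$, we obtain for $u>0$
\[
\mathbb P\big(|Z|>2hu+2\sqrt{hV_hu}\big)\le2e^{-u}.
\]
Choose $u=(C_4+2)hv$. The probability that any of these deviations occurs is at most $\sum_{h\ge2}2e^{-2hv}\le e^{-v}$. If none occurs, then for every $y\in\Gamma_H$ the number of points in $[0,y)$ differs from $\nu([0,y))$ by at most
\[
C\sum_{h=2}^H\big(h^2v+h2^{-h/2}\sqrt{Mv}\big)\le C\sqrt{Mv},
\]
where we used $H^3\le C2^H$. Every anchored box lies between two such boxes whose volumes differ by at most $5\cdot2^{-H}\le10\sqrt{v/M}$. With (\ref{nu}) this proves (\ref{tail}).

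For each $d$ there are $t_d\le2ad^2$ blocks with $m<t_d$. Apply (\ref{tail}) to them with $v=C_5d+\log(1/\eps)$, where $C_5\ge1$ is so large that $\sum_d2ad^2e^{-C_5d}\le1$. With probability at least $1-\eps$ we then have $Y_{m,d}\le C\sqrt{2^m(d+\log(1/\eps))}$ for all $m$ and $d$. Summing in (\ref{blocks}) completes the proof. \eop

\begin{thebibliography}{99}
\bibitem{A11} Aistleitner, C.: Covering numbers, dyadic chaining and discrepancy, J. Complexity 27, 531--540 (2011)
\bibitem{A13} Aistleitner, C.: On the inverse of the discrepancy for infinite dimensional infinite sequences, J. Complexity 29, 182--194 (2013)
\bibitem{AW13} Aistleitner, C., Weimar, M.: Probabilistic star discrepancy bounds for double infinite random matrices, Monte Carlo and Quasi-Monte Carlo Methods 2012, Springer (2013)
\bibitem{A04} Atanassov, E.I.: On the discrepancy of the Halton sequences, Math. Balkanica (N.S.) 18, 15--32 (2004)
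\bibitem{B94} Beck, J.: Probabilistic Diophantine approximation, I. Kronecker sequences, Ann. of Math. 140 (1994)
\bibitem{D26} Dick, J.: Optimal polynomial tractability exponents for the inverse star discrepancy, arXiv:2607.23571 (2026)
\bibitem{DP26} Dick, J., Pillichshammer, F.: The inverse of the star discrepancy of Korobov's $p$-sets depends quasi-polynomially on the dimension and the error, arXiv:2612.23944 (2026)
\bibitem{EGLNV} Even, G., Goldreich, O., Luby, M., Nisan, N., Veli\v{c}kovi\'c, B.: Efficient approximation of product distributions, Random Structures Algorithms 13, 1--16 (1998)
\bibitem{G08} Gnewuch, M.: Bracketing numbers for axis-parallel boxes and applications to geometric discrepancy, J. Complexity 24, 154--172 (2008)
\bibitem{HR74} Halberstam, H., Richert, H.-E.: Sieve Methods, Academic Press (1974)
\bibitem{H60} Halton, J.H.: On the efficiency of certain quasi-random sequences of points in evaluating multi-dimensional integrals, Numer. Math. 2, 84--90 (1960)
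\bibitem{HNWW01} Heinrich, S., Novak, E., Wasilkowski, G.W., Wo\'zniakowski, H.: The inverse of the star-discrepancy depends linearly on the dimension, Acta Arith. 96, 279--302 (2001)
\bibitem{H04} Hinrichs, A.: Covering numbers, Vapnik--\v{C}ervonenkis classes and bounds for the star-discrepancy, J. Complexity 20, 477--483 (2004)
\bibitem{HPT18} Hinrichs, A., Pillichshammer, F., Tezuka, S.: Tractability properties of the weighted star discrepancy of the Halton sequence, arXiv:1803.06101 (2018)
\bibitem{KW97} Kocis, L., Whiten, W.J.: Computational investigations of low-discrepancy sequences, ACM Trans. Math. Software 23, 266--294 (1997)
\bibitem{Le15} Levin, M.B.: On the lower bound of the discrepancy of Halton's sequence I, II, arXiv:1412.8705 (2014) and arXiv:1507.08529 (2015)
\bibitem{L14} L\"obbe, T.: Star discrepancy bounds of double infinite matrices induced by lacunary systems, arXiv:1408.2216 (2014)
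\bibitem{M16} Maynard, J.: Dense clusters of primes in subsets, Compos. Math. 152, 1517--1554 (2016)
\bibitem{MC94} Morokoff, W.J., Caflisch, R.E.: Quasi-random sequences and their discrepancies, SIAM J. Sci. Comput. 15, 1251--1279 (1994)
\bibitem{N92} Niederreiter, H.: Random Number Generation and Quasi-Monte Carlo Methods, SIAM (1992)
\bibitem{WH00} Wang, X., Hickernell, F.J.: Randomized Halton sequences, Math. Comput. Modelling 32, 887--899 (2000)
\bibitem{W24} Wei\ss, C.: Scrambled Halton subsequences and inverse star-discrepancy, arXiv:2411.10363 (2024)
\end{thebibliography}

\end{document}
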